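# What Diagonal Linear Networks Can Learn: Eight Channels, a Large Initialization and the Order of Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonal linear networks (DLNs) trained by gradient flow with weight decay converge to $\ell_1$-regularized solutions. We show that changing only the order of training removes this restriction. We take a two-layer DLN with eight channels per coordinate, a fixed $\ell_2$-regularized square loss and a large initial second layer. Its sixteen weight vectors are trained one at a time, on a schedule chosen before the data are seen. In fixed dimension, for any design with a density, such schedules approximate in probability every permutation-equivariant function of $(X^\top X,X^\top y)$, including the posterior mean for i.i.d. priors and the sparsest interpolator. For Gaussian designs in the proportional limit and i.i.d. targets with all moments finite, the infimum of the test error over dimension-independent schedules and initializations equals the error of Bayes-optimal approximate message passing. Training all weights together cannot recover sparse targets below the Donoho–Tanner threshold. Our schedules depend on the data distribution, and we give no useful bound on their length.

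## 1 INTRODUCTION

An overparameterized network has many ways to fit its data, and the training procedure decides among them. Diagonal linear networks are the standard model in which this decision can be computed. Without weight decay, gradient flow selects an interpolator whose norm lies between $\ell_2$ and $\ell_1$, according to the initialization scale (Woodworth et al., 2020).

Nishiyama and Imaizumi (2025) described the whole trajectory by dynamical mean-field theory (DMFT). With weight decay it ends at the Lasso. Without weight decay, a smaller initialization gives a better solution at a slower rate. They proposed that better solutions are in general harder to find, and asked what happens under other training algorithms.

Their analysis computes the outcome of a given algorithm. It leaves open how good an outcome the network permits. We therefore ask two questions.

1. With the architecture and the loss fixed, which estimators can training produce?
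2. What is the smallest test error if, as in DMFT, the training procedure does not grow with the dimension?

**Contributions.** We answer both questions for *alternating training*, in which one weight vector at a time follows the gradient flow and the others are frozen. The learning rate and the weight decay stay constant. The positive results use eight channels and a sufficiently large initial second layer.

- In fixed dimension, for designs with a density, alternating training approximates every estimator that has the two evident symmetries of the flow (Theorem 2). In particular it can recover a random $k$-sparse target from $k+1$ noiseless samples.
- For Gaussian designs in the proportional limit and i.i.d. targets with all moments finite, the best test error of dimension-independent schedules is exactly that of Bayes-optimal approximate message passing (AMP) (Theorem 3). Both bounds concern the untruncated network.
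- As a baseline, joint training in the same Gaussian model stays bounded away from a sparse target below the $\ell_1$ threshold, at all times and for all initialization scales and weight decays (Theorem 1).

These are existence results. The schedules come from nested limits and are not proposed as practical algorithms.

### 1.1 Related Work

**Diagonal Linear Networks.** Joint training of a DLN is a mirror flow (Woodworth et al., 2020; Azulay et al., 2021; Li et al., 2022), whose potential becomes time-dependent under weight decay (Jacobs et al., 2025). Recent work sharpens the approach to $\ell_1$ minimization and the small-initialization dynamics (Matt and Stöger, 2025; Berthier and Pillaud-Vivien, 2026; Zhao et al., 2026). Hoff (2017) alternates between the two layers in order to compute the Lasso. Our results show that this convex structure does not survive a free choice of training order.

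**Limits of High-Dimensional Estimation.** Convex penalties generally fall short of Bayes-optimal AMP (Celentano and Montanari, 2022). Varma and Hassibi (2025) bound the error of interpolators with a separable convex bias. Designed nonconvex penalties can pass the $\ell_1$ threshold (Sakata and Obuchi, 2021; Gu et al., 2025). Celentano et al. (2020) proved that Bayes-optimal AMP is optimal among Lipschitz first-order methods with a bounded number of steps. Our lower bound is a reduction to their theorem.

**Simulation by Training.** Abbe and Sandon (2020) emulate general learning algorithms by stochastic gradient descent on networks built for the purpose. Here the network is fixed and linear in its input. We borrow two further ideas. Lie brackets produce polynomials in an inhomogeneous parameter, as in ensemble control (Li and Khaneja, 2009). Products of elementary matrices compute with a constant number of registers, as in Ben-Or and Cleve (1992).

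## 2 PRELIMINARIES

### 2.1 Notation

Products and scalar functions of vectors act entrywise, and $\mathbf 1$ is the all-ones vector. For $z$ in $\mathbb R^d$ or $\mathbb R^n$ we write $\|z\|=\|z\|_2/\sqrt d$, and we scale inner products accordingly. The letter $Z$ denotes a standard Gaussian variable or vector. The function $\mathrm{clip}_R$ is the projection onto $[-R,R]$.

### 2.2 Setup

**Data Model.** The data are $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$. We set
$$B=\sqrt{d/n}\,X,\qquad \bar y=\sqrt{d/n}\,y,\qquad K=B^\top B,\qquad b=B^\top\bar y,\qquad h=K\mathbf 1 .$$

**Diagonal Linear Network.** A network with an even number $m$ of *channels* predicts $w^\top x$, where
$$w=\sum_{c=1}^m u_cv_c,\qquad u_c(0)=\beta\mathbf 1,\qquad v_c(0)=(-1)^c\alpha\mathbf 1,\qquad \alpha,\beta>0 .$$
The loss is
$$L=\frac1{2n}\|y-Xw\|_2^2+\frac{\lambda}{2d}\sum_{c}\big(\|u_c\|_2^2+\|v_c\|_2^2\big),$$
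with $\lambda>0$ unless stated otherwise.

**Training Algorithm.** A weight vector $\theta$ that is being trained follows $\dot\theta=-d\,\nabla_\theta L$. Explicitly,
$$\dot u_c=-v_c(Kw-b)-\lambda u_c,\qquad \dot v_c=-u_c(Kw-b)-\lambda v_c. \tag{1}$$
In *joint training*, all vectors move together. For $m=2$ and $\alpha=\beta$, this is the flow of Nishiyama and Imaizumi (2025) up to constant factors.

A *phase* trains one vector for a given time and freezes the others. A *schedule* is a deterministic finite list of phases. Its *output* is the final value of $w$.

**Proportional Asymptotics.** In the *Gaussian model*, $X$ has i.i.d. $N(0,1/d)$ entries and $y=Xw^*+\xi$ with $\xi\sim N(0,\sigma^2I_n)$, $\sigma\ge0$. The entries of $w^*$ are i.i.d. from a law $P_*$ with all moments finite. The objects $X,w^*,\xi$ are independent, and $n/d\to\delta\in(0,\infty)$. The test error is $E_{\rm test}=\sigma^2+\|w-w^*\|^2$.

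Let $\mathrm{mmse}(s)$ be the minimum mean square error for estimating $W\sim P_*$ from $W+\sqrt s\,Z$. The test error of Bayes-optimal AMP is
$$E_{\rm AMP}=\delta s_*,\qquad s_*=\max\{s\ge0:\ \delta s=\sigma^2+\mathrm{mmse}(s)\}.$$
For $\rho=\mathbb P(W\ne0)\in(0,1)$, the noiseless AMP threshold and the Donoho–Tanner threshold (Donoho et al., 2009) are
$$\delta_{\rm AMP}=\sup_{s>0}\frac{\mathrm{mmse}(s)}s,\qquad \delta_{\ell_1}=\min_{t\ge0}\Big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|Z|-t)_+^2\Big\}.$$

### 2.3 Overview of Main Findings

The table lists the consequences for noiseless sparse recovery in the Gaussian model. Its last column gives the thresholds for a Bernoulli–Gaussian target with $\rho=0.4$ (Krzakala et al., 2012).

| Training | Recovery | Example |
|---|---|---|
| Joint | fails for $\delta<\delta_{\ell_1}$ | $\approx0.75$ |
| Alternating, independent of $d$ | threshold at $\delta_{\rm AMP}$ | $\approx0.59$ |
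| Alternating, dependent on $d$ | succeeds for $\delta>\rho$ | $0.40$ |

## 3 JOINT TRAINING

Let $x(t)=-\int_0^t(Kw-b)\,ds$, which lies in the row space of $X$. Under joint training, (1) gives $u_c\pm v_c=(u_c\pm v_c)(0)\,e^{-\lambda t\pm x}$. Hence
$$w(t)=\tfrac m2(\alpha^2+\beta^2)e^{-2\lambda t}\sinh(2x(t)). \tag{2}$$
This known identity, combined with Gordon's theorem, gives our baseline.

**Theorem 1 (The $\ell_1$ barrier).** *In the Gaussian model, let $\rho\in(0,1)$ and $\delta<\delta_{\ell_1}$. There is $c=c(P_*,\delta)>0$ such that, with probability tending to one, joint training satisfies $\|w(t)-w^*\|\ge c$ simultaneously for all even $m$, all $\alpha,\beta>0$, all $\lambda\ge0$ and all $t\ge0$.*

The proof is in Appendix C.1.

## 4 ALTERNATING TRAINING

### 4.1 The Estimators That Training Can Produce

The flow (1) sees the data only through $(K,b)$, and it treats all coordinates alike. We call an estimator *symmetric* if it is a Borel function $\Phi(K,b)\in\mathbb R^d$ such that $\Phi(\Pi K\Pi^\top,\Pi b)=\Pi\Phi(K,b)$ for every permutation matrix $\Pi$. The output of every schedule is symmetric. Up to approximation, this is the only restriction.

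**Theorem 2 (Every symmetric estimator).** *Fix $n,d$, $m=8$ and $\lambda,\beta>0$. Let $(X,y)$ have any law under which $X$ has a density, and let $\Phi$ be symmetric. For every $\varepsilon>0$ and all sufficiently large $\alpha$, there is a schedule whose output satisfies*
$$\mathbb P\big(\|w-\Phi(K,b)\|>\varepsilon\big)<\varepsilon .$$

The theorem covers the posterior mean under an i.i.d. prior and Gaussian noise. It also covers best-subset selection, with the value $0$ in case of ties.

Some largeness of the initialization is necessary. Every phase decreases $L$, and $L\ge\lambda\|w\|_1/d$.

### 4.2 The Optimal Error in the Proportional Limit

**Theorem 3 (Dimension-independent schedules).** *Consider the Gaussian model, and let $\lambda,\beta,\varepsilon>0$.*

1. *For $m=8$ and all sufficiently large $\alpha$, there is a schedule such that $\mathbb P(E_{\rm test}\le E_{\rm AMP}+\varepsilon)\to1$. Neither $\alpha$ nor the schedule depends on $n$ or $d$.*
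2. *For every even $m$, every $\alpha$ and every schedule, all independent of $n$ and $d$, we have $\mathbb P(E_{\rm test}\ge E_{\rm AMP}-\varepsilon)\to1$.*

The prior enters only through the schedule and the size of $\alpha$. The loss is the same for all priors.

### 4.3 Better Solutions Are Harder to Find

Say that a class of procedures *recovers* the target if, for every $\varepsilon>0$, some member has $E_{\rm test}\le\varepsilon$ with probability tending to one.

**Corollary 4.** *In the Gaussian model, let $\sigma=0$, $\rho\in(0,1)$, $m=8$ and $\lambda,\beta>0$. Alternating training with dimension-independent $\alpha$ and schedule recovers the target if $\delta>\delta_{\rm AMP}$, and does not if $\delta<\delta_{\rm AMP}$. If $\alpha$ and the schedule may depend on the dimension, it recovers the target whenever $\delta>\rho$.*

*Proof.* We have $s_*=0$ for $\delta>\delta_{\rm AMP}$ and $s_*>0$ for $\delta<\delta_{\rm AMP}$, so Theorem 3 gives the first claim.

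If $\delta>\rho$, then $n>\|w^*\|_0$ with probability tending to one. On this event, $Xw^*$ almost surely lies outside the span of every set of fewer than $n$ columns that misses part of the support of $w^*$. Thus $w^*$ is the unique sparsest solution of $Kw=b$. Apply Theorem 2 to that estimator with tolerance $1/d$. ∎

For $\rho<\delta<\delta_{\rm AMP}$, the network can therefore be trained to the target, but only by a procedure that changes with the dimension.

## 5 THE SIMULATION THEOREM

Both positive results follow from one statement. A *program* has three variables $z_1,z_2,z_3\in\mathbb R^d$, initially zero. It is a finite list of instructions
$$z_j\leftarrow F\big(Y,\,KG_1(Y),\dots,KG_l(Y)\big),\qquad Y=\big(b,h,(z_k)_{k\ne j}\big), \tag{3}$$
where $F,G_1,\dots,G_l$ are bounded Lipschitz functions applied entrywise. Its output $z$ is the final value of one variable.

We use two *ensembles*, that is, sequences of random data sets.

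- **(G)** The Gaussian model.
- **(F)** A constant sequence with fixed $n,d$. Its law is supported on a compact set on which $K_{ii}>0$ and the numbers $|h_i|$ are nonzero and distinct.

**Theorem 5 (Simulation).** *Fix an ensemble, a program, $m=8$ and $\lambda,\beta,\varepsilon>0$. For all sufficiently large $\alpha$, there is one schedule whose output satisfies $\|w-z\|\le\varepsilon$ with probability tending to one in (G), and almost surely in (F).*

**Sketch of Proof.** The complete proof is in Appendices A and B.

1. Two channels hold large cancelling constants. Letting one of them decay briefly adds any chosen multiple of $\mathbf 1$ to $w$. The gradient is then dominated by $\pm h$.
2. A short phase multiplies $(u_c,v_c)$ by an elementary matrix whose off-diagonal entry is proportional to the gradient. Both signs are available, so commutators produce nonlinear functions. The other six vectors $u_c$ serve as memory.
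3. A memory channel can be made to dominate $w$. This exposes its content, multiplied by $K$, to the other channels.
4. Our approximations may fail badly on a small fraction of the coordinates. We control these coordinates by projecting out the corresponding columns of $X$.

## 6 DISCUSSION

For an eight-channel DLN with a large initial second layer, the architecture and the loss impose no bias beyond symmetry. In the Gaussian model, requiring the schedule to be independent of the dimension costs exactly the gap between Bayes-optimal estimation and AMP.

We have not tried to minimize the number of channels. The proof does not cover $m=2$ or the balanced initialization $\alpha=\beta$. It would also be useful to know how many phases are needed to come within $\varepsilon$ of $E_{\rm AMP}$, and whether a short schedule already passes the $\ell_1$ threshold.

## A ESTIMATES FOR A SINGLE PHASE

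### A.1 Conventions

Inequalities between random quantities are meant to hold with probability tending to one along the ensemble. In (F), this means almost surely. Constants are deterministic and do not vary along the ensemble.

- Two vectors are *$\eta$-close* if at most $\eta d$ of their entries differ by more than $\eta$. This defines convergence *in measure*.
- A vector is *tight* if for every $\eta$ there is $R$ such that at most $\eta d$ entries exceed $R$ in absolute value.
- A vector $z$ is *uniformly integrable* (UI) if for every $\eta$ there is $R$ with $\|z1_{|z|>R}\|\le\eta$. In that case $\|z1_S\|$ is small uniformly over sets $S$ with $|S|/d$ small.
- A *first-order vector* is obtained from $\mathbf 1$ and $b$ by finitely many multiplications by $K$ and fixed entrywise Lipschitz functions of several vectors.
- A vector is *tame* if it is a limit in norm of first-order vectors.

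Closeness and tightness apply in the same way to families of $2\times2$ matrices indexed by the coordinates.

Both ensembles have the following properties.

**(P1)** For some $C_0\ge1$, we have $\|B\|_{\rm op}\le C_0$, $\|\bar y\|\le C_0$ and $1/C_0\le K_{ii}\le C_0$.

**(P2)** For some $\eta_0>0$, we have $K_{SS}\succeq I/2$ whenever $|S|\le\eta_0d$.

**(P3)** The vector $1/h$ is tight. For every $\varepsilon>0$, there are finitely many even Lipschitz functions $\chi_k\ge0$ with $\sum_k\chi_k^2=1$ such that the matrices $D_k=\operatorname{diag}\chi_k(h)$ satisfy
$$\Big\|\sum_kD_kKD_k-\operatorname{diag}K\Big\|_{\rm op}\le\varepsilon .$$

**(P4)** Every first-order vector is UI, and so is $hb^2$.

In (F), these follow from compactness. Take $\eta_0<1/d$, and choose the $\chi_k$ so that each $\chi_k(h)$ has at most one nonzero entry.

In (G), (P1) is standard. For every $\varepsilon$ there is $\eta$ such that $\|K_{SS}-I\|_{\rm op}\le\varepsilon$ for all $|S|\le\eta d$ (Candès and Tao, 2005), which gives (P2).

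Conditioning on $B\mathbf 1$ shows that $h=a_1\mathbf 1+a_2Z$, with scalars $a_1\to1$ and $a_2\to\delta^{-1/2}$. Thus (P3) follows from the same bound on $K_{SS}$, once the support of each $\chi_k$ has small $N(1,1/\delta)$ mass.

Conditioning on $(w^*,Bw^*,\xi)$ similarly gives $b=a_3w^*+a_4Z'$ with bounded scalars. So $h$ and $b$ have bounded empirical moments of every order, and $hb^2$ is UI. Finally, by state evolution, the empirical law of a first-order vector converges in probability, in Wasserstein-2 distance, to a deterministic law (Bayati and Montanari, 2011; Celentano et al., 2020). This gives (P4).

By (P4) and clipping, a vector is tame exactly when it is UI and is a limit in measure of first-order vectors. Such limits in measure are tight and are preserved by entrywise continuous functions. Hence tame vectors form a linear space that is preserved by $K$ and by multiplication with bounded tame vectors. Also, $h(1+tb)^2$ is tame for every $t$.

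### A.2 The Flow during a Phase

Suppose that $\theta\in\{u_c,v_c\}$ is trained, and let $\theta'$ be the other vector of the channel. Put
$$r=Bw-\bar y,\qquad p_c=B(u_cv_c),\qquad r_\circ=r-p_c,\qquad A=B\operatorname{diag}(\theta'^2)B^\top .$$
During the phase, $r_\circ$ and $A$ are constant, and $\dot p_c=-(A+\lambda)p_c-Ar_\circ$. Therefore
$$p_c(t)=e^{-t(A+\lambda)}p_c(0)-\psi_t(A)r_\circ,\qquad \psi_t(x)=\frac{x(1-e^{-t(x+\lambda)})}{x+\lambda}\le\min(1,tx), \tag{A.1}$$
$$\theta(t)=e^{-\lambda t}\theta(0)-\theta'\int_0^te^{-\lambda(t-s)}B^\top r(s)\,ds. \tag{A.2}$$

The phase decreases $\frac12\|r\|^2+\frac\lambda2\|\theta\|^2$. At the minimizer of this function,
$$p_c=-A(A+\lambda)^{-1}r_\circ,\qquad \theta=-\theta'B^\top r/\lambda,\qquad \|r\|\le\|r_\circ\|. \tag{A.3}$$
The distance to the minimizer in the norm $(\|p_c\|^2+\lambda\|\theta\|^2)^{1/2}$ decays at least as fast as $e^{-\lambda t}$. To *relax* $\theta$ means to train it until this distance is below any tolerance we need. The time required depends only on that tolerance and on a bound for the initial value of the function.

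Let $P_S$ be the orthogonal projection onto the span of the columns of $B$ indexed by $S$.

**Lemma A.1.** *Let $A=B\operatorname{diag}(M)B^\top$ with $M\ge0$. Suppose that $|S|\le\eta_0d$ and that $M\le R$ outside $S$. If $0\le\phi(x)\le\min(1,tx)$, then for every $q\in\mathbb R^n$,*
$$\|P_Sq\|\le\sqrt2\,\|1_SB^\top q\|,\qquad \|\phi(A)q\|\le\sqrt2\,\|1_SB^\top q\|+C_0^2tR\|q\| .$$

*Proof.* The first bound follows from (P2). Since $B^\top(q-P_Sq)$ vanishes on $S$, we have $\|A(q-P_Sq)\|\le C_0^2R\|q\|$. Use $\phi\le1$ on $P_Sq$ and $\phi(x)\le tx$ on the remainder. ∎

**Lemma A.2.** *Let $f$ be tight, and let $z=hf^2$ be tame. For every $\varepsilon>0$ and all sufficiently small $\tau>0$, there is $\eta>0$ with the following property. If $u/\sqrt{\lambda\tau}$ is $\eta$-close to $f$ and $A=B\operatorname{diag}(u^2)B^\top$, then*
$$\|\tau^{-1}A(A+\lambda)^{-1}B\mathbf 1-Bz\|\le\varepsilon .$$

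*Proof.* Put $M=u^2/(\lambda\tau)$ and $A_0=B\operatorname{diag}(M)B^\top$. Then $\tau^{-1}A(A+\lambda)^{-1}=(1+\tau A_0)^{-1}A_0$, and this operator has norm at most $1/\tau$. Write $o(1)$ for quantities that vanish when first $\eta\to0$ and then $\tau\to0$.

Let $S=\{f^2>1/\tau\}\cup\{|M-f^2|>\tau\}$. Then $|S|/d=o(1)$. Since $z$ and $h$ are UI,
$$\tau^{-1}\|h1_S\|\le\|z1_{f^2>1/\tau}\|+\tau^{-1}\|h1_{|M-f^2|>\tau}\|=o(1).$$

Split $B\mathbf 1=q_1+q_2$ with $q_2=P_SB\mathbf 1$. By Lemma A.1, $\|q_2\|=\tau\,o(1)$, so $q_2$ contributes $o(1)$. The vector $B^\top q_1=h-B^\top q_2$ vanishes on $S$. Outside $S$, we have $M\le2/\tau$ and $|M-f^2|\le\tau$. Hence $A_0q_1=Bz+o(1)$.

Finally, $Kz$ is UI. Apply Lemma A.1 with $\phi(x)=\tau x/(1+\tau x)$, $R=\tau^{-1/2}$ and the set $\{M>R\}$. It gives $(1+\tau A_0)^{-1}Bz=Bz+o(1)$. ∎

## B PROOF OF THEOREM 5

### B.1 Reduction to a Free Bias

We call channels $1,\dots,6$ the *working channels*, and $u_1,\dots,u_6$ their *registers*.

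A *protocol* consists of a tolerance $\zeta_0\in(0,1]$ and a finite list of phases on the working channels, each with a *bias* $\mu\in\mathbb R$. During a phase, the predictor is
$$w=\mu\mathbf 1+\zeta+\sum_{c\le6}u_cv_c .$$
Here $\zeta$ is any vector with $\|\zeta\|\le\zeta_0$, and it changes only when $\mu$ changes. At the end, $\mu$ is set to $0$. Claims about protocols hold for all such $\zeta$. When protocols are concatenated, we keep the smallest tolerance.

The *size* of a state is $\sum_{c\le6}(\|u_c\|+\|v_c\|+\|p_c\|)$. By (A.1) and the monotonicity of each phase, the size during a protocol is bounded in terms of the protocol and the initial size.

A *start state with parameter $a>0$* has
$$u_c=\beta\mathbf 1,\qquad \|v_c-(-1)^ca\mathbf 1\|\le1+\beta C_0^2/\lambda\qquad(c\le6).$$

**Lemma B.1.** *Fix $a$ and a protocol. For all sufficiently large $\alpha$, some schedule brings the network to a start state with parameter $a$ and then carries out the protocol.*

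*Proof.* First let $v_1,\dots,v_6$ flow together for time $\lambda^{-1}\log(\alpha/a)$. Channels 7 and 8 cancel. The sum $\sum_{c\le6}p_c$ starts at zero and obeys (A.1) with $A=6\beta^2BB^\top$ and $r_\circ=-\bar y$. Hence $\|r\|\le C_0$, and (A.2) gives $\|v_c-(-1)^ca\mathbf 1\|\le\beta C_0^2/\lambda$.

This flow is affine with bounded coefficients. By the Lie product formula, rapid cyclic alternation approximates it to within $1$, uniformly in the dimension. This yields a start state.

The vectors $u_7,u_8$ are never trained. For $c=7,8$, write $u_cv_c=\mu_c\mathbf 1+\zeta_c$, starting from $\mu_c=(-1)^c\alpha\beta$ and $\zeta_c=0$. While $v_c$ is trained, let
$$\dot\mu_c=-\lambda\mu_c,\qquad \dot\zeta_c=-\beta^2B^\top r-\lambda\zeta_c .$$
Training $v_7$ raises $\mu=\mu_7+\mu_8$, and training $v_8$ lowers it.

All the changes of $\mu$ in the protocol take total time $O(1/\alpha)$. As long as $\zeta=\zeta_7+\zeta_8$ has norm at most $1$, the norm of $r$ is bounded independently of $\alpha$. Hence $\|\zeta\|=O(1/\alpha)\le\zeta_0$. ∎

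### B.2 Operations on One Channel

By (A.2), a phase multiplies each pair $(u_{c,i},v_{c,i})^\top$ by a $2\times2$ matrix. Write
$$E_+(\varphi)=\begin{pmatrix}1&\varphi\\0&1\end{pmatrix},\qquad E_-(\varphi)=\begin{pmatrix}1&0\\\varphi&1\end{pmatrix}.$$

**Lemma B.2.** *Let $\|q\|$ be bounded and $B^\top q$ be UI, and fix $s,N>0$. Consider a phase of duration $s/|\Lambda|$ on a channel of size at most $N$, with $\|r_\circ/\Lambda-q\|\le\kappa$. As $|\Lambda|\to\infty$, its matrix is within $C_0s\kappa+o(1)$ in norm of $E_\pm(-s\operatorname{sign}(\Lambda)B^\top q)$. The subscript is $+$ if $u_c$ is trained and $-$ if $v_c$ is trained.*

*Proof.* By (A.1),
$$\|r(t)/\Lambda-q\|\le\kappa+N/|\Lambda|+\|\psi_t(A)q\| .$$
Apply Lemma A.1 with $R=|\Lambda|^{1/2}$ and $S=\{\theta'^2>R\}$, so that $|S|\le N^2d/R$. The last term then tends to zero uniformly for $t\le s/|\Lambda|$. Substitute into (A.2). ∎

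**Definition.** Fix a working channel $c$, a set $J$ of other working channels, and tight vectors $f_J=(f_j)_{j\in J}$. A tight family $W$ of $2\times2$ matrices is *executable on $c$ given $f_J$* if the following holds.

For every $\varepsilon>0$ there is $\eta>0$ such that, for every $N$, some protocol has this effect on every state of size at most $N$ in which $u_j$ is $\eta$-close to $f_j$ for all $j\in J$:

- it multiplies $(u_c,v_c)^\top$ by matrices that are $\varepsilon$-close to $W$;
- it leaves $u_j$ $\varepsilon$-close to $f_j$ for all $j\in J$;
- it does not touch the working channels outside $J\cup\{c\}$.

The tolerance $\eta$ does not depend on $N$. So, when we compose operations, we can choose all tolerances backwards from the last operation, and then choose the protocols forwards from the first. It follows that executable families are closed under products. They are also closed under limits in measure.

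Let $\mathcal L=\mathcal L(c,f_J)$ be the set of vectors $\varphi$ such that $E_+(t\varphi)$ and $E_-(t\varphi)$ are executable for all real $t$. This is a linear space, closed under limits in measure.

**Lemma B.3.**

1. *We have $h\in\mathcal L$. An odd continuous function of finitely many elements of $\mathcal L$ lies in $\mathcal L$. If $F$ is a positive even continuous function of such elements, then $\operatorname{diag}(F,1/F)$ is executable.*
2. *From any state of bounded size, a register can be multiplied by any positive even continuous function of $h$, with arbitrarily small error in measure. No other working channel is touched.*
3. *Suppose that $\operatorname{diag}(F,1/F)$ is executable on $c$ given $f_J$, and that $f_c$ is tight. Then register $c$ can be changed from $f_c$ to $Ff_c$, with the same quantifiers and the same effect on other channels as in the definition.*

*Proof.* (1) Take a bias $\mu=\Lambda$ of either sign and large modulus. Lemma B.2 with $q=B\mathbf 1$ gives $h\in\mathcal L$.

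Fix $\varphi=(\varphi_1,\dots,\varphi_k)$ in $\mathcal L$, with $\varphi_1=h$. Consider the continuous matrix functions $T$ on $\mathbb R^k$ such that $\exp(tT(\varphi))$ is executable for all real $t$. Since $\varphi$ is tight, this set is closed under locally uniform limits. The Lie product and commutator formulas converge locally uniformly, so the set is a Lie algebra.

It contains $x_ie_{12}$ and $x_ie_{21}$, where $e_{jl}$ are the matrix units. With $H=e_{11}-e_{22}$, we have
$$[Pe_{12},x_ie_{21}]=Px_iH,\qquad [PH,x_ie_{12}]=2Px_ie_{12},\qquad [PH,x_ie_{21}]=-2Px_ie_{21}.$$
So it contains $Pe_{12}$ and $Pe_{21}$ for all odd polynomials $P$, and $PH$ for all even polynomials with $P(0)=0$. Weierstrass approximation extends this to continuous $P$. Since $1/h$ is tight, a cutoff near $x_1=0$ removes the condition $P(0)=0$.

(2) Apply (1) with $J=\emptyset$, choosing the precision after the size bound.

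(3) We first make $v_c$ small. Execute $\operatorname{diag}(1/R,R)$ with $J=\emptyset$, and then relax $v_c$ with $\mu=0$. The other channels have not moved, so $\|r_\circ\|$ is bounded independently of $R$. By (A.3), $v_c$ is small in measure when $R$ is large.

Now execute $\operatorname{diag}(R,1/R)$ with $J=\emptyset$. The pair is then as close as we like to $(u_c,0)$, where $u_c$ is the original register. Finally, execute $\operatorname{diag}(F,1/F)$. ∎

### B.3 Communication between Channels

**Lemma B.4.** *Let $j\in J$. Suppose that register $j$ can be changed from $f_j$ to a tight vector $f'$ and back, as in Lemma B.3(3), using only channels in $J$. If $hf'^2$ is tame, then $K(hf'^2)\in\mathcal L(c,f_J)$.*

*Proof.* Let $q=B(hf'^2)$, so that $B^\top q$ is UI. Given $\kappa>0$, choose $\tau$ and a tolerance by Lemma A.2 with accuracy $\kappa/2$. Change register $j$ to $f'$, and multiply it by $\sqrt{\lambda\tau}$.

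Relax $v_j$ under a bias $\mu$, and then set the bias to zero. By (A.3),
$$\|p_j+\mu\tau q\|\le|\mu|\tau\kappa/2+O(1),$$
where $O(1)$ does not depend on $\mu$. The other channels have not moved since $\mu$ was chosen. For large $|\mu|$, Lemma B.2 therefore applies to channel $c$ with $\Lambda=-\mu\tau$. Both signs of $\mu$ are allowed.

Afterwards, undo the rescaling and change register $j$ back to $f_j$. ∎

Let $f_{\rm sgn}$ equal $1$ where $h\le0$ and $2C_0$ where $h>0$. It is bounded and tame.

**Lemma B.5.** *Suppose that $1\in J$, that $f_1=f_{\rm sgn}$, and that $hf_j^2$ is tame for all $j\in J$. Then $\mathcal L(c,f_J)$ contains $\mathbf 1$ and every $f_j^2$, and it is closed under all continuous functions. Moreover, $\operatorname{diag}(F,1/F)$ is executable for every positive continuous function $F$ of its elements.*

*Proof.* Take $\chi_k$ from (P3). Apply Lemma B.4 with $f'=f_j\sqrt{1+\chi_k(h)}$ and with $f'=f_j$, and subtract. This gives $KD_k(hf_j^2)\in\mathcal L$.

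Multiplying this vector by $\chi_k(h)$ gives an odd function of two elements of $\mathcal L$. Sum over $k$ and pass to the limit in (P3). We obtain
$$\varphi_j:=(\operatorname{diag}K)\,hf_j^2\in\mathcal L .$$

Let $\iota(x)=x/\max(x^2,\vartheta^2)$. As $\vartheta\to0$, we have $h\,\iota(h)\to\mathbf 1$ in measure.

The ratio $\varphi_1/h$ lies in $[1/C_0,C_0]$ where $h<0$, and in $[4C_0,4C_0^3]$ where $h>0$. These intervals are disjoint. So there are continuous functions with $\Theta_1(\varphi_1/h)=\operatorname{sign}h$ and $\Theta_2(\varphi_1/h)_i=1/K_{ii}$.

The vector $\Theta_1(\varphi_1\iota(h))\,|h|\,\iota(h)$ is an odd function of $(h,\varphi_1)$, and it converges to $\mathbf 1$. Hence $\mathbf 1\in\mathcal L$.

For any continuous $F$, the function $x_0F(x_0x)$ is odd in $(x_0,x)$, and $F(x_0x)$ is even. Substituting $x_0=\mathbf 1$ removes the parity restrictions from Lemma B.3. Finally, $\varphi_j\,\iota(h)\,\Theta_2(\varphi_1\iota(h))\to f_j^2$ in measure. ∎

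### B.4 Removing the Contribution of the Working Channels

So far we have controlled the channels only in measure, and the vectors $p_c$ may be very large. To read the labels and to write the output, we need their sum to be small. For fixed registers and $v=(v_1,\dots,v_6)$, define
$$\|v\|_u^2=\Big\|\sum_{c\le6}p_c\Big\|^2+\lambda\sum_{c\le6}\|v_c\|^2 .$$

**Lemma B.6.** *Let $f_1,\dots,f_6$ be bounded. For every $\varepsilon>0$ and all sufficiently small $\gamma>0$, there is $\eta>0$ with the following property. For every $N$, some protocol achieves $\|v\|_u\le\varepsilon$ from every state of size at most $N$ in which each $u_c/\gamma$ is $\eta$-close to $f_c$. The protocol trains only the $v_c$, with $\mu=0$. The bound persists under further training of this kind.*

*Proof.* Such training decreases
$$Q(v)=\tfrac12\|v\|_u^2-\Big\langle\bar y-B\zeta,\sum_cp_c\Big\rangle .$$

Let $S$ be the set of coordinates where $\max_c|u_c|>\gamma(1+\max_c\|f_c\|_\infty)$. Then $|S|\le6\eta d$. Split $\bar y$ into $P_S\bar y$ and a remainder, whose image under $B^\top$ vanishes on $S$. Lemma A.1 bounds the linear term of $Q$ by
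$$\big(\sqrt2\|b1_S\|+C\gamma+C_0\zeta_0\big)\|v\|_u\le\tfrac\varepsilon4\|v\|_u ,$$
once $\gamma,\eta,\zeta_0$ are small. It therefore suffices to reach $Q\le\varepsilon^2/4$.

Minimize $Q$ exactly over $v_1,\dots,v_6$ in cyclic order, and let $v^k$ be the state after $k$ sweeps. Let $\Delta_k^2$ be the sum of the squared $\|\cdot\|_u$-lengths of the six steps in sweep $k$. Then $\Delta_k^2=2(Q(v^{k-1})-Q(v^k))$, so $\sum_k\Delta_k^2\le C_N$.

Regard each block $v_c^k$ as a tuple whose other blocks are zero. By Cauchy–Schwarz,
$$\|v_c^k\|_u\le\|v_c^0\|_u+\sum_{j\le k}\Delta_j\le C_N\sqrt k .$$

The derivative of $Q$ along block $c$ vanishes just after that block is updated. The rest of the sweep moves the state by at most $\sqrt6\,\Delta_k$. Since $Q$ is convex and $Q(0)=0$,
$$Q(v^k)\le DQ(v^k)[v^k]\le\sqrt6\,\Delta_k\sum_c\|v_c^k\|_u\le C_N\sqrt k\,\Delta_k .$$

For $l\ge2$, some $k\le l$ satisfies $k\Delta_k^2\le C_N/\log l$. As $Q$ decreases along the sweeps, $Q(v^l)\le C_N/\sqrt{\log l}$. Take $l$ large.

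Exact block minimization is nonexpansive in $\|\cdot\|_u$. We may therefore replace each of the $6l$ minimizations by a sufficiently long phase. ∎

### B.5 Running the Program

Call $(f_1,\dots,f_6)$ *attainable* if, for every $\eta>0$, there are $a$ and a protocol that take every start state with parameter $a$ to a state in which each $u_c$ is $\eta$-close to $f_c$. Attainable tuples are closed under limits in measure and under the changes in Lemma B.3.

**Step 1: The sign register.** In a start state, $v_1/a\to-\mathbf 1$ in norm as $a\to\infty$. For an odd continuous function $O$, execute $E_+(-O(h)/a)$ on channel 1. This brings $u_1$ close to $\beta+O(h)$.

Let $O$ approach a suitable multiple of the sign function, and then rescale all registers by constants. We find that $(f_{\rm sgn},\mathbf 1,\dots,\mathbf 1)$ is attainable.

**Step 2: The labels.** Fix $t>0$. Multiply all registers by a small $\gamma$, apply Lemma B.6, and relax $v_2$. Then $\|B^\top r+b\|$ is small. By (A.3), $(u_2,v_2)/\gamma$ is close in measure to $(\mathbf 1,b/\lambda)$. The error vanishes when first the tolerances and then $\gamma$ tend to zero.

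Multiply the other five registers by $1/\gamma$. Execute $E_+(\lambda t\mathbf 1)$ on channel 2, using Lemma B.5 with $J=\{1\}$. Then multiply $u_2$ by $1/\gamma$. Thus $(f_{\rm sgn},1+tb,\mathbf 1,\dots,\mathbf 1)$ is attainable.

By Lemma B.5 with $J=\{1,2\}$, we can change register 3 to
$$\exp\Big(\tfrac12\arctan\frac{|1+tb|-1}{t}\Big).$$
Letting $t\to0$ shows that
$$(f_{\rm sgn},\mathbf 1,f_3,\mathbf 1,\mathbf 1,\mathbf 1),\qquad f_3=\exp(\tfrac12\arctan b),$$
is attainable. Whenever Lemma B.5 applies with $3\in J$, we have $b\in\mathcal L$. Indeed, $b$ is a limit in measure of continuous functions of $f_3^2$.

**Step 3: The instructions.** We store the variable $z_j$ as $f_{3+j}=\exp(R_jz_j)$, with a constant $R_j>0$. The stored variables will be bounded first-order vectors.

Consider an instruction (3). Let $c=3+j$, and let $J$ consist of the other five working channels. By Lemma B.5, every component of $Y$ lies in $\mathcal L(c,f_J)$.

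Let $G$ be bounded and Lipschitz. Using the channels in $J\setminus\{2\}$, register 2 can be changed from $\mathbf 1$ to $(C+G(Y)\iota(h))^{1/2}$ and back, for large $C$. Lemma B.4 then puts both $K(Ch+G(Y)h\,\iota(h))$ and $Kh$ in $\mathcal L$. Subtracting $CKh$ and letting $\vartheta\to0$ gives $KG(Y)\in\mathcal L$.

We can therefore multiply register $c$ by $\exp(R'F)$, where $F$ is the right side of (3). Declare $R'$ to be the new value of $R_j$. The stored variable becomes
$$F+(R_j/R')\,z_j^{\rm old},$$
which is uniformly close to $F$ for large $R'$.

Every instruction is Lipschitz for $\|\cdot\|$, with a constant that does not depend on the $R_j$. Hence some attainable tuple stores a bounded first-order vector $z'$ that is as close in norm as we like to the output $z$.

**Step 4: The output.** Choose $\vartheta$ so that $z''=z'h\,\iota(h)$ is close to $z'$ in norm. For large $C$, change register 2 to
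$$f_2=\big(Cf_3^2+z'\iota(h)\big)^{1/2},\qquad\text{so that}\qquad z''=hf_2^2-Chf_3^2 .$$

Multiply all registers by $\gamma=\sqrt{\lambda\tau}$, and apply Lemma B.6. Relax $v_2$ with bias $-1/\tau$, then relax $v_3$ with bias $C/\tau$, and set the bias to zero. Below, $o(1)$ vanishes when first the tolerances and then $\tau$ tend to zero.

The registers are frozen during these two phases, so the dynamics are affine. We can therefore write $v=v'+v''$. Here $v'$ is the result of the same two phases with the bias left at zero and $\zeta$ unchanged. The term $v''$ is the response to the changes in $\mu$ and $\zeta$, starting from zero and with zero labels.

Lemma B.6 gives $\|v'\|_u=o(1)$. So $v'$ contributes $o(1)$ to $Bw$ in norm, and $o(1)$ to $w$ in measure. The changes in $\zeta$ are negligible as $\zeta_0\to0$.

Write $A_c=B\operatorname{diag}(u_c^2)B^\top$. By (A.3) and Lemma A.2,
$$p_2''=B(hf_2^2)+o(1),$$
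$$p_3''=-A_3(A_3+\lambda)^{-1}\big(CB\mathbf 1/\tau+p_2''\big)+o(1)=-CB(hf_3^2)+o(1).$$
The term involving $p_2''$ is $o(1)$ by Lemma A.1. Indeed, $u_3^2=O(\gamma^2)$ outside a small set, and $K(hf_2^2)$ is UI.

Equation (A.3) also gives
$$u_2v_2''=(u_2/\gamma)^2\big(h-\tau B^\top p_2''\big)+o(1)\to hf_2^2$$
in measure. In the same way, $u_3v_3''\to-Chf_3^2$. Thus $w\to z''$ in measure, and $\|B(w-z'')\|\to0$.

To pass to convergence in norm, fix $\kappa>0$ and let $S=\{|w-z''|>\kappa\}$. Eventually $|S|\le\eta_0d$. Then (P2) gives
$$\|w-z''\|\le\kappa+\sqrt2\big(\|B(w-z'')\|+C_0\kappa\big).$$
So some protocol achieves $\|w-z\|\le\varepsilon$. Lemma B.1 turns it into a schedule. ∎

## C PROOFS OF THEOREMS 1–3

### C.1 Proof of Theorem 1

Let $S$ be the support of $w^*$, ordered by increasing $|w_i^*|$. Let $\mathcal K$ be the cone of vectors $x$ with two properties:

- the numbers $\operatorname{sign}(w_i^*)x_i$ are nonnegative and nondecreasing along $S$;
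- $\max_{i\notin S}|x_i|\le\min_{i\in S}|x_i|$.

**The row space avoids the cone.** Let $x\in\mathcal K$ with $\|x\|_2=1$. The supremum of $\sum_{i\in S}Z_ix_i$ over such $x$ has expectation $O(\sqrt{\log d})$. This is because the monotone cone in $\mathbb R^k$ has statistical dimension $\sum_{j\le k}1/j$ (Amelunxen et al., 2014). For every $t\ge0$,
$$\sum_{i\notin S}Z_ix_i\le\|\mathrm{clip}_tZ_{S^c}\|_2\,\|x_{S^c}\|_2+\frac{\|x_S\|_2}{\sqrt{|S|}}\sum_{i\notin S}(|Z_i|-t)_+ .$$

Take the minimizer $t$ in the definition of $\delta_{\ell_1}$. It satisfies $\rho t=(1-\rho)\mathbb E(|Z|-t)_+$. By Cauchy–Schwarz, the Gaussian width $\omega$ of the unit vectors in $\mathcal K$ obeys
$$\omega^2/d\le(1-\rho)\,\mathbb E\min(Z^2,t^2)+\rho t^2+o(1)=1-\delta_{\ell_1}+o(1).$$

The row space of $X$ has the same law as the kernel of a $(d-n)\times d$ standard Gaussian matrix $H$ independent of $w^*$. Gordon's (1988) theorem states that
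$$\min_{x\in\mathcal K,\ \|x\|_2=1}\|Hx\|_2\ge\sqrt{d-n-1}-\omega-s$$
with probability at least $1-e^{-s^2/2}$. Also $\|H\|_{\rm op}\le3\sqrt d$. Since $\delta<\delta_{\ell_1}$, there is $c_1>0$ such that every $x\in\mathcal K$ lies at distance at least $c_1\|x\|$ from the row space.

**An accurate iterate would approach the cone.** By (2), the row space contains $k(w)$, where $k(x)=\operatorname{arsinh}(x/a)/\operatorname{arsinh}(1/a)$ for some $a>0$. The function $k$ is odd, increasing and concave on $[0,\infty)$, and $k(1)=1$.

For $\vartheta\in(0,1)$, define $x\in\mathcal K$ by
$$x_i=\operatorname{sign}(w_i^*)\,k\big(\max(|w_i^*|,\vartheta)\big)\quad(i\in S),\qquad x_i=k(\mathrm{clip}_\vartheta w_i)\quad(i\notin S).$$

If $w_i^*=0$ or $|w_i^*|\ge\vartheta$, concavity gives $|k(w_i)-x_i|\le2|w_i-w_i^*|/\vartheta$. In the remaining case, $|k(w_i)-x_i|\le3+|w_i-w_i^*|$. Also $|x_i|\ge\min(|w_i^*|,1)$. Therefore
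$$c_1\|\min(|w^*|,1)\|\le\frac2\vartheta\|w-w^*\|+3\,\|1_{0<|w^*|<\vartheta}\| .$$
Choose $\vartheta$, depending only on $P_*$ and $c_1$, so that the last term is at most half of the left side. The resulting bound does not depend on $a$. ∎

### C.2 Proof of Theorem 2

Since $X$ has a density, almost surely every $K_{ij}$ is nonzero and the $|h_i|$ are nonzero and distinct. Choose a sufficiently fine grid on $\mathbb R$. By Lusin's theorem, there is a compact set $\mathcal D$ of data sets, of probability greater than $1-\varepsilon$, on which:

- the two conditions above hold;
- the $h_i$ lie in the interiors of distinct grid cells;
- $\Phi$ is continuous.

Conditioning on $\mathcal D$ gives an ensemble (F). By Theorem 5, it suffices to find a program that approximates $\Phi$ uniformly on $\mathcal D$.

Only finitely many cells are used. For each such cell $k$, choose a Lipschitz function $I_k$ that agrees with the indicator of the cell on all values taken by the $h_i$ on $\mathcal D$. Then $I_k(h)$ is either zero or a standard basis vector. Define
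$$\Gamma=\big(I_k(h)^\top KI_l(h),\ I_k(h)^\top b\big)_{k,l}.$$

Two data sets with the same $\Gamma$ occupy the same cells, and their pairs $(K,b)$ agree once coordinates are matched by cell. By symmetry of $\Phi$, the number $I_k(h)^\top\Phi$ is therefore a function of $\Gamma$. This function is continuous because $\mathcal D$ is compact.

By the Stone–Weierstrass theorem, $\Phi$ is uniformly approximated on $\mathcal D$ by a finite sum of terms of the form
$$\Big(\sum_kc_kI_k(h)\Big)\exp(\nu\cdot\Gamma). \tag{C.1}$$

Each term takes two instructions. The first sets
$$z_3\leftarrow\sum_kI_k(h)\Big(\nu_kb+\sum_l\nu_{kl}\,KI_l(h)\Big).$$
The entries of $z_3$ then sum to $\nu\cdot\Gamma$.

Use the function $\iota$ of Lemma B.5, with $\vartheta$ smaller than the minimum of $|K_{ij}|$ on $\mathcal D$. Then
$$\sum_kK\big(I_k(h)z_3\big)\;\iota\big(KI_k(h)\big)=(\nu\cdot\Gamma)\,\mathbf 1 .$$
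So a second instruction can add (C.1) to a running sum, which alternates between $z_1$ and $z_2$.

All arguments stay in compact sets. The functions in these instructions can therefore be taken bounded and Lipschitz. ∎

### C.3 Proof of Theorem 3

**Upper bound.** For smooth bounded Lipschitz functions $F_k$, consider the AMP iteration
$$q^k=b-Kw^k+\omega_kq^{k-1},\qquad w^{k+1}=F_k(w^k+q^k),\qquad w^0=q^{-1}=0 .$$
Put $s_0=(\sigma^2+\mathbb EW^2)/\delta$, and define
$$\delta s_{k+1}=\sigma^2+\mathbb E\big(F_k(W+\sqrt{s_k}Z)-W\big)^2,\qquad \delta\omega_{k+1}=\mathbb EF_k'(W+\sqrt{s_k}Z).$$
By Bayati and Montanari (2011, Theorem 1), $\sigma^2+\|w^k-w^*\|^2\to\delta s_k$ in probability.

Choose each $F_k$ close in $L^2$ to the posterior mean. Then the $s_k$ are close to the iterates of $s\mapsto(\sigma^2+\mathrm{mmse}(s))/\delta$, which decrease to $s_*$. So finitely many steps give a limiting test error below $E_{\rm AMP}+\varepsilon/2$.

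Suppose that two program variables hold $w^k$ and $q^{k-1}$. One instruction writes $\mathrm{clip}_R(q^k)$ into the third variable. A second instruction overwrites $q^{k-1}$ with $w^{k+1}$. By (P4), the error due to clipping vanishes as $R\to\infty$. Theorem 5 now proves part 1.

**Lower bound.** We use Celentano et al. (2020, Theorem 1). In our notation, it states that for every first-order vector $z$, the quantity $\|z-w^*\|^2$ converges in probability to a constant that is at least $\mathrm{mmse}(s_*)$. The lower bound extends to tame vectors. The network's flow is not Lipschitz, so we need one more lemma.

**Lemma C.1.** *Let $M\ge0$ be tight. Put $A=B\operatorname{diag}(M)B^\top$ and $A_R=B\operatorname{diag}(\min(M,R))B^\top$. There are $R_0,C>0$ such that, for $R\ge R_0$,*
$$\|(1+A_R)^{-1}-(1+A)^{-1}\|_{\rm op}\le(R_0/R)^{1/C}.$$

*Proof.* Choose $R_0\ge1$ with $|\{M>R_0\}|\le\eta_0d$. Fix $q$ with $\|q\|=1$, and put
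$$\Delta(R)=\big\langle q,[(1+A_R)^{-1}-(1+A)^{-1}]q\big\rangle\in[0,1].$$
Let $x=(1+A_R)^{-1}q$ and $S=\{M>R\}$. The function $\Delta$ is continuous and piecewise smooth, with $\Delta'(R)=-\|1_SB^\top x\|^2$.

We have
$$\langle q,(1+A)^{-1}q\rangle=\max_{x'}\big\{2\langle q,x'\rangle-\langle x',(1+A)x'\rangle\big\}.$$
Insert $x'=x-P_Sx$, on which $A$ and $A_R$ agree. With Lemma A.1, this gives
$$\Delta(R)\le\langle P_Sx,(1+A_R)P_Sx\rangle\le2(1+C_0^2R)\|1_SB^\top x\|^2\le-CR\,\Delta'(R).$$
Integrate from $R_0$ to $R$. The bound is uniform in $q$, and the difference of the resolvents is positive semidefinite. ∎

Let $\mathcal M$ be the set of limits in measure of first-order vectors. Let $\mathcal R$ be the closure in norm of the vectors $Bz+c\bar y$, with $z$ first-order and $c\in\mathbb R$. Then $B^\top$ maps $\mathcal R$ to tame vectors, and $B$ maps tame vectors into $\mathcal R$.

We claim that after every phase, $u_c,v_c\in\mathcal M$ and $p_c\in\mathcal R$ for all $c$. This holds initially.

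Suppose that it holds before a phase. Then $\min(\theta'^2,R)$ is bounded and tame, so $A_R$ preserves $\mathcal R$. Since $A_R$ is bounded, polynomial approximation shows that $(1+A_R)^{-1}$ preserves $\mathcal R$. By Lemma C.1, so does $(1+A)^{-1}$.

A second polynomial approximation shows that $\phi(A)$ preserves $\mathcal R$ for every $\phi$ that is continuous on $[0,\infty]$. The functions of $A$ in (A.1), and their time integrals in (A.2), are of this kind. Hence $p_c(t)\in\mathcal R$ and $\theta(t)\in\mathcal M$, which proves the claim.

The output $w$ therefore lies in $\mathcal M$, so $\mathrm{clip}_Rw$ is tame. Finally,
$$\|w-w^*\|\ge\|\mathrm{clip}_Rw-w^*\|-\|w^*-\mathrm{clip}_Rw^*\| .$$
The first term on the right is asymptotically at least $\sqrt{\mathrm{mmse}(s_*)}$, and the second vanishes as $R\to\infty$. Since $\sigma^2+\mathrm{mmse}(s_*)=E_{\rm AMP}$, part 2 follows. ∎
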